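# CONFIDENCE BANDS FOR THE DENSITY OF A CONTINUOUS-TIME STATIONARY MARKOV PROCESS, WITHOUT MIXING CONDITIONS

Claude

*Autonomous unpublished manuscript*

> We construct randomized confidence bands for the marginal density, up to a constant factor and almost everywhere on a compact set. They keep their level for every record length and every stationary strong Markov process with right-continuous paths and a marginal density. No mixing, ergodicity or smoothness is assumed. The bands are infinite unless the path has a positive occupation density that is continuous in time. One band holds at all times at once, and shrinks to zero whenever the occupation density estimate is strongly consistent in uniform relative error. Another has the smallest possible limiting width whenever that estimate obeys the invariance principle. An exact band is given for suitably stopped recurrent scalar diffusions.

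*AMS subject classifications.* Primary 62G15, 62M05; secondary 60J55.

*Key words and phrases.* Density estimation, stationary Markov process, confidence band, occupation density.

**1. Introduction.** Banon (1978) estimated the density of a continuously observed diffusion in order to identify its drift. Nguyen (1979) proved almost sure convergence of recursive density estimates for Markov processes satisfying Rosenblatt's condition $G_2$. It was then found that a continuous record can give the rate $T^{-1/2}$, and that the occupation density is itself an estimate. See Nguyen and Pham (1980), Castellana and Leadbetter (1986), Bosq and Davydov (1999), Kutoyants (2004), and van der Vaart and van Zanten (2005).

These results do not tell the observer how large the error is. The nonasymptotic bounds of Aeckerle-Willems and Strauch (2018) and Dexheimer, Strauch and Trottner (2020) contain constants that depend on the unknown dynamics. The bands of Söhl and Trabs (2016) are asymptotic and require geometric ergodicity and smoothness. Hsu et al. (2019) obtained intervals computed from the data alone, for finite reversible chains. Even for independent observations, no informative band for a density exists without prior restrictions (Donoho (1988)).

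We show that in continuous time the Markov property can replace all such prior knowledge. Consider all stationary strong Markov processes with right-continuous paths and a marginal density $f$. We estimate $f$ up to a constant factor on a compact set, in uniform relative error.

- Theorem 1 gives an explicit band that is valid over this whole class, at all times simultaneously. Its width tends to zero almost surely whenever the error does.
- Theorem 2 gives a band that is valid over the whole class for each $T$. When the occupation density obeys the invariance principle, its limiting width is the one that an observer who knew the law of the error would use.
- Theorem 3 shows that no valid band has a smaller limiting width.
- Theorem 4 gives an exact band for recurrent scalar diffusions stopped at an inverse local time.

The bands can be finite only for processes that visit points, such as scalar diffusions and chains. Proposition 3 shows that a restriction of this kind cannot be avoided.

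The proofs start from a zero-one law: at almost every point, the occupation density of such a process is either zero or unbiased. Its proof uses the argument of Motoo's theorem (Sharpe (1988), §66); see Geman and Horowitz (1980) for occupation densities in general. Several other ideas are borrowed:

- the use of nearly median-unbiased blocks, from Kuchibhotla, Balakrishnan and Wasserman (2024);
- the aim of combining finite-sample validity with efficiency, from Romano and Wolf (2000), who treated a bounded mean;
- the resampling of excursions, from Bertail and Clémençon (2006), with multipliers as in Chernozhukov, Chetverikov and Kato (2013);
- the type of efficiency argument, from Greenwood and Wefelmeyer (1995).

**2. Expectation of the occupation density.** Let $E$ be a Polish space with a $\sigma$-finite Borel measure $\lambda$. The main case is the line with Lebesgue measure. Fix a compact set $S$ of finite measure, with at least two points, whose nonempty relatively open subsets have positive measure. Essential suprema refer to $\lambda$ on $S$. Fix $\alpha\in(0,1)$.

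Let $\mathcal M$ be the class of stationary Markov processes $\{X_t\}$, $t\ge0$, on $E$ such that

(a) the paths are right-continuous, the laws $P^y$ of the process started at $y$ are Borel in $y$, and the strong Markov property holds for the right-continuous filtration $\{\mathcal F_t\}$;

(b) under the stationary law $P$, $X_t$ has a density $f$ with respect to $\lambda$.

For functions $g,h$ that are positive and finite a.e. on $S$, put
$$\delta(g,h)=\operatorname{ess\,sup}|\log(g/h)|,\qquad d(g,h)=\operatorname{ess\,sup}\log(g/h)-\operatorname{ess\,inf}\log(g/h).$$
For other functions put $\delta=d=\infty$. Both satisfy the triangle inequality, and $d\le2\delta$. The distance $d$ ignores constant factors. If $d(g,f)\le w$ and both functions are normalized to have integral one on $S$, then $e^{-w}g\le f\le e^wg$ a.e. on $S$.

A pair $(g_T,W_T)$, computed from the path on $[0,T]$ and from independent randomization, is an *honest band* if
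$$P\{d(g_T,f)\le W_T\}\ge1-\alpha\qquad\text{for every }X\in\mathcal M\text{ and every }T.$$
The value $W_T=\infty$ is allowed.

We now define an estimate on every path. Take refining finite Borel partitions of $S$ with mesh tending to zero. Let $I_n(x)$ be the cell containing $x$, and put
$$D^n_t(x)=\frac1{\lambda(I_n(x))}\int_0^t1\{X_s\in I_n(x)\}\,ds$$
(zero if the cell is null). Let $\ell_T(x)=\lim_nD^n_T(x)$ if $D^n_t(x)$ converges uniformly for $t\in[0,T]$, and let $\ell_T(x)=0$ otherwise. When a jointly continuous occupation density exists, it agrees with $\ell$ at a.e. $x$.

PROPOSITION 1. *For each $X\in\mathcal M$ there is a Borel set $R\subset S$ such that:*

(a) *for a.e. $x\in S\setminus R$, almost surely $\ell_t(x)=0$ for all $t$;*

(b) *for a.e. $x\in R$, almost surely $D^n_t(x)$ converges locally uniformly in $t$, and $E\ell_1(x)=f(x)$.*

PROOF. Fix a path. Let $\mu$ be the image of $1_S(X_t)\,dt$ under $t\mapsto(t,X_t)$. Choose a $\lambda$-null set $N$ carrying the singular parts of the occupation measures of all bounded time intervals. On $\{x\notin N\}$, disintegrate $\mu$ as $a(x,dt)\lambda(dx)$. By martingale convergence, for a.e. $x$,
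$$\lim_nD^n_r(x)=a(x,[0,r])\qquad\text{for all rational }r.\tag{1}$$

Let $a^c(x,\cdot)$ be the nonatomic part of $a(x,\cdot)$. Put $\chi(t)=1$ if $X_t\in S\setminus N$ and $a(X_t,\{t\})=0$, and $\chi(t)=0$ otherwise. Then $\chi(t)\mu(dt,dx)=a^c(x,dt)\lambda(dx)$. Consider
$$C_t=\int_0^t\chi(s)\,ds=\int_Sa^c(x,[0,t])\,\lambda(dx).$$
By (1), $C_t$ is a measurable function of the path on $[0,t]$. It is additive under the shifts $\Theta_t$.

Put $\zeta=\liminf_nnC_{1/n}$. Lebesgue's differentiation theorem gives $\chi(t)=\zeta\circ\Theta_t$ for a.e. $t$. For fixed $t$, the variable $\zeta\circ\Theta_t$ is $\mathcal F_t$-measurable, because the filtration is right-continuous. It therefore equals its conditional expectation $E^{X_t}\zeta$.

Let $R=\{x\in S:E^x\zeta=1\}$. Since $\chi$ takes only the values 0 and 1, Fubini's theorem gives $\chi(t)=1_R(X_t)$ for a.e. $t$, almost surely. Thus
$$1_R(x)\,\mu(dt,dx)=a^c(x,dt)\,\lambda(dx).\tag{2}$$

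For a.e. $x\notin R$, the measure $a(x,\cdot)$ is therefore purely atomic. A uniform limit of $D^n(x)$ on $[0,T]$ is continuous, so by (1) it must vanish. For a.e. $x\in R$, the measure $a(x,\cdot)$ is nonatomic, and (1) with monotonicity in $t$ gives locally uniform convergence. Fubini's theorem exchanges "almost surely" and "a.e. $x$". Finally, taking expectations in (2) gives $\int_BE\ell_1\,d\lambda=\int_Bf\,d\lambda$ for Borel $B\subset R$. ∎

For a finite set $F$, the *trace* on $F$ is $X$ time-changed by the right-continuous inverse of $A_t=\sum_{x\in F}\ell_t(x)$.

PROPOSITION 2. *For each $X\in\mathcal M$, one of the following holds.*

(i) *Almost surely, every $\ell_T$ vanishes on a subset of $S$ of positive measure.*

(ii) *There are a Borel set $S_0\subset S$ of full measure, on which $0<f<\infty$, and an event $H$ of positive probability, with the following properties for $o,x\in S_0$.*

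- *$D^n(x)$ converges locally uniformly, almost surely under $P$ and under $P^o$.*
- *$P$-almost surely, $\ell_t(x)/t\to f(x)/P(H)$ on $H$, and $\ell(x)\equiv0$ off $H$.*
- *Under $P^o$, the trace on a finite set $F$ with $o\in F\subset S_0$ is an irreducible Markov chain started at $o$. Its occupation times are given by $\ell$, and its stationary law is proportional to $f$.*

PROOF. Let $S_1$ be the set of $x$ at which the conclusions of Proposition 1(b) hold and $0<f(x)<\infty$. At almost every other point $\ell(x)\equiv0$ almost surely. So (i) holds unless $S_1$ has full measure, which we now assume.

Let $x\in S_1$. The event that $D^n(x)$ converges locally uniformly is preserved by shifts, and on it $\ell(x)$ is continuous and additive. By right-continuity of the path, $X_t=x$ whenever $\ell(x)$ increases immediately after $t$.

By Birkhoff's theorem, $\ell_t(x)/t$ has a shift-invariant limit $c_x$ with mean $f(x)$. Put $H_x=\{c_x>0\}$. Since $E[\ell_t(x);H_x^c]=tE[c_x;H_x^c]=0$, we have $\ell(x)\equiv0$ off $H_x$.

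On $H_x$, the path after the first increase of $\ell(x)$ has law $P^x$. The times at which $\ell(x)$ passes the integers cut it into independent, identically distributed pieces. By Kolmogorov's zero-one law, each $c_y$, $y\in S_1$, is almost surely constant on $H_x$. It follows that $c_x=f(x)/P(H_x)$ on $H_x$, and that $H_x$ and $H_y$ are almost surely equal or almost surely disjoint.

This divides $S_1$ into countably many Borel classes. If two classes have positive measure, (i) holds. Otherwise let $S_0$ be the class of full measure and $H$ its event.

The trace is a right-continuous Markov process with values in $F$, by additivity and the strong Markov property. The time it spends at $x$ up to time $A_t$ is $\ell_t(x)$, because $d\ell(x)$ is carried by $\{t:X_t=x\}$. These times grow in the proportions $f(x)$, which gives irreducibility and the stationary law. ∎

Given a point $o$, write
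$$\tau(u)=\inf\{t:\ell_t(o)>u\},\qquad V_u(x)=\frac{f(o)\,\ell_{\tau(u)}(x)}{u\,f(x)}.$$
In case (ii), Lemma 1 of the appendix describes the law of $V_u$ under $P^o$.

**3. A band valid at all times.** Draw $o$ from $\lambda$, normalized on $S$. For $j\ge1$ put
$$g_j=\ell_{\tau(2^j)},\qquad k_j=\lceil13\log(j(j+1)/\alpha)\rceil.$$
Divide $[\tau(2^j),\tau(2^{j+1})]$ into $k_j$ blocks at the times $\tau(2^j+i2^j/k_j)$. Let $Y_{j,i}$ be $k_j$ times the increment of $\ell$ over the $i$th block. Let $w_j$ be the $\lceil k_j/10\rceil$th largest of the numbers $\delta(g_j,Y_{j,i})$.

At time $T$, take the largest $j\ge1$ with $\ell_T(o)>2^{j+1}$, and put
$$W_T=2w_j+d(\ell_T,g_j).$$
If there is no such $j$, put $W_T=\infty$.

THEOREM 1. *Let $X\in\mathcal M$.*

(a) *$P\{d(\ell_T,f)\le W_T\text{ for all }T\}\ge1-\alpha$.*

(b) *In case* (ii), *let $\delta_j=\delta(g_j,2^jf/f(o))$ be the true error of $g_j$, and let $\varepsilon(u)$ be the $0.99$-quantile of $\delta(V_u,1)$ under $P^o$. With probability at least $1-2\alpha$, for all $j$ with $\tau(2^j)<\infty$,*
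$$\delta_j\le w_j\le\delta_j+\varepsilon(2^j/k_j).$$

(c) *If $d(\ell_T,f)\to0$ almost surely, then $W_T\to0$ almost surely.*

PROOF. In case (i), $W_T=\infty$ and the hypothesis of (c) fails. So assume (ii), and condition on $o\in S_0$ and on the path up to $\tau(2^j)<\infty$. Put $\phi=2^jf/f(o)$. The functions $Y_{j,i}/\phi$ are independent copies of $V=V_{2^j/k_j}$.

We claim that
$$P\{\delta(g_j,\phi V)\ge\delta_j\}\ge0.3.\tag{3}$$
This is trivial if $g_j$ vanishes on a set of positive measure or if $\delta_j=0$. Otherwise let $0<b<\delta_j$. There is a set $B$ of positive measure on which either $g_j>e^b\phi$ throughout or $g_j<e^{-b}\phi$ throughout.

In the first case call $x\in B$ a witness if $V(x)\le1$. In the second call it a witness if $V(x)\ge1$ or $V(x)=0$. By Lemma 1(b), the expected fraction of witnesses in $B$ is at least $0.3$. So with probability at least $0.3$ they have positive measure, and then $\delta(g_j,\phi V)>b$. Letting $b\uparrow\delta_j$ proves (3).

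By (3) and Hoeffding's inequality,
$$P\{w_j<\delta_j\}\le e^{-2(0.2)^2k_j}\le\frac{\alpha}{j(j+1)}.$$
Summing over $j$ and using $d(g_j,f)\le2\delta_j$ proves (a).

If $w_j>\delta_j+\varepsilon(2^j/k_j)$, then at least a tenth of the copies of $\delta(V,1)$ exceed their $0.99$-quantile. This has probability at most $(e/10)^{k_j/10}\le\alpha/(j(j+1))$. This proves (b), and shows that almost surely the upper bound in (b) holds for all large $j$.

Under the hypothesis of (c), $P(H)=1$. Then $\ell_T/T\to f$ at $o$ and a.e., so $\delta(\ell_T/T,f)\to0$. Hence $\delta_j\to0$ and $d(\ell_T,g_j)\to0$. The same convergence holds after removing the initial piece $\ell_{\tau(0)}$, which is essentially bounded by a multiple of $f$. Thus $\varepsilon(u)\to0$ as $u\to\infty$, and (c) follows. ∎

COROLLARY. *Let $f_t$ be any estimate, for instance one of the recursive estimates of Nguyen* (1979) *with any kernel and bandwidth. For every $X\in\mathcal M$, with probability at least $1-\alpha$,*
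$$d(f_t,f)\le W_t+d(f_t,\ell_t)\qquad\text{for all }t.$$

The right side is observable, and it accounts for the bias of $f_t$.

**4. A band of smallest limiting width.** We judge width under the following invariance principle, which is not needed for validity.

(IP) *The occupation density is jointly continuous on $\mathbb R^+\times S$, $f$ is continuous and positive on $S$, and*
$$B_T(t,x)=T^{-1/2}\big(\ell_{Tt}(x)/f(x)-Tt\big)$$
*converges in law in $C([0,1]\times S)$ to a centered $C(S)$-valued Brownian motion $B$.*

Here $\ell$ denotes the continuous version. Write $G=B(1,\cdot)$ and $\operatorname{osc}=\sup-\inf$. Let $q_\alpha$ be the smallest $q$ with $P\{\operatorname{osc}G>q\}\le\alpha$. Since $\sqrt T\,d(\ell_T,f)$ converges in law to $\operatorname{osc}G$, an observer who knew this law would use the width $q_\alpha/\sqrt T$.

EXAMPLES. Suppose that $X$ is ergodic, the continuity and positivity in (IP) hold, $E^o\tau(1)^2<\infty$, and $\ell_{\tau(1)}$ satisfies the central limit theorem in $C(S)$. Then (IP) follows from the invariance principle of Kuelbs (1973) by inverting $\tau$. This covers finite irreducible chains, and nondegenerate ergodic scalar diffusions with continuous coefficients and square integrable return times. For other processes, this central limit theorem is studied by Eisenbaum and Kaspi (2007).

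*Construction.* Let $m=\lceil T^{1/30}\rceil$. Draw independent points $o=z_0,z_1,\dots$ from normalized $\lambda$ on $S$, and let $F=\{z_0,\dots,z_m\}$. Let $p(x)$ be the first of these points nearest to $x$, and put
$$[g]=\operatorname{ess\,sup}_x|g(x)-g(p(x))|.$$
Define
$$u=(1-T^{-1/8})\sqrt T\,\ell_{\sqrt T}(o),\qquad t_i=\tau\big(\ell_{\sqrt T}(o)+iu/2\big),\quad i=0,1,2.$$
Let $Y_i=\ell_{t_i}-\ell_{t_{i-1}}$ for $i=1,2$, and $Y=Y_1+Y_2$.

Let $y_e$ be the vectors of occupation times of the excursions from $o$ made by the trace on $F$ between $t_0$ and $t_2$. With independent standard normal variables $\gamma_e$, put
$$G^*(z)=\sqrt T\sum_e\gamma_e\,y_e(z)/Y(z),\qquad z\in F.$$
Let $q^*(\beta)$ be the smallest $q$ with $P^*\{\operatorname{osc}_FG^*>q\}\le\beta$, where $P^*$ is conditional on the data and the points.

We measure the reliability of this quantile by comparing the two halves:
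$$\Delta=\max\Big\{\frac1m,\ \sqrt T\,[\log(Y_1/Y_2)],\ \frac{\sqrt T}m\max_F|\log(Y_1/Y_2)|\Big\},\qquad\rho=20\Delta^{1/4}.$$
Finally put
$$W^*_T=d(\ell_T,Y)+\frac{q^*(\alpha-\rho)+\rho}{\sqrt T}.$$
This formula is used if $T\ge T_0$, $u>0$, $t_2<T$, both $Y_i$ are positive on $F$ and a.e. on $S$, and $\rho<\alpha$. Otherwise, or if any ingredient is undefined, $W^*_T=\infty$. Here $T_0$ is the absolute constant of Lemma 2, taken so large that also $4m^4\le T$ for $T\ge T_0$.

THEOREM 2. (a) *The band $(\ell_T,W^*_T)$ is honest.*

(b) *If $X\in\mathcal M$ satisfies* (IP), *then $\sqrt T\,W^*_T\to q_\alpha$ in probability.*

PROOF. (a) We may assume case (ii), $T\ge T_0$ and $F\subset S_0$. Condition on $F$ and on the path up to $t_0$, with $u>0$ and $t_0<\infty$. The functions $U_i=2f(o)Y_i/(uf)$ are then independent copies of $V_{u/2}$, and $U=(U_1+U_2)/2$ is a copy of $V_u$.

With sd denoting standard deviation, introduce the nonrandom number
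$$s=\max\Big\{\frac1m,\ \sqrt T\operatorname{ess\,sup}_x\operatorname{sd}\big(U_1(x)-U_1(p(x))\big),\ \frac{\sqrt T}m\max_{z\in F}\operatorname{sd}U_1(z)\Big\}.$$
Set $\Delta=\infty$ if the positivity requirement fails. The observed $\Delta$ is rarely much smaller than $s$:
$$P\{\Delta<b\}\le4b/s\qquad(b>0).\tag{4}$$
If $s=1/m$, this follows from $\Delta\ge1/m$. If $s$ is the third term, apply Lemma 1(c), given $U_2$, to a maximizing $z$ and to $o$. If $s$ is the second term, take $s'<s$ and a set of positive measure on which the standard deviation exceeds $s'/\sqrt T$. Apply Lemma 1(c) to each pair $x,p(x)$ with $x$ in this set, average over $x$, and let $s'\uparrow s$.

Put $s_0=(\alpha/20)^2$. If $s\ge s_0$, then (4) gives
$$P\{W^*_T<\infty\}\le P\{\Delta<s_0^2\}\le4s_0\le\alpha,$$
and we are done.

Now suppose $s<s_0$, and put $\beta=\alpha-20\sqrt s>0$. We exclude four events.

1. The event $\Delta<s^2$ has probability at most $4s$, by (4).

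2. The event $\min_FU_2<1/2$ has probability at most $4m^3/T\le s$, by Chebyshev's inequality.

3. Consider the event that $\min_FU_2\ge1/2$ and $\sqrt T[\log U_1]>\Delta+4\sqrt s$. Condition on $U_1$, and let $b<\sqrt T[\log U_1]$. Let $B$ be the set of $x$ with $\sqrt T|\log U_1(x)-\log U_1(p(x))|>b$; it has positive measure. For a.e. $x\in B$, with probability at least $1-s$,
$$\sqrt T\,|U_2(x)-U_2(p(x))|\le\sqrt s.$$
So with probability at least $1-s$ this holds on a subset of $B$ of positive measure. If also $\min_FU_2\ge1/2$, then $\sqrt T|\log U_2(x)-\log U_2(p(x))|\le4\sqrt s$ there, whence $\Delta\ge b-4\sqrt s$. Letting $b$ increase shows that the event has probability at most $s$.

4. The event $\sqrt T\operatorname{osc}_F\log U>q^*(\beta)+3/m$ has probability at most $\beta+3s$, by Lemma 2(b). That lemma applies because $4/\nu_z=\operatorname{Var}U_1(z)\le m^2/T$.

The total probability is at most $\beta+9s\le\alpha$.

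Suppose that none of these events occurs and that $W^*_T<\infty$. Then $\Delta\le1$ and $\sqrt s\le\Delta^{1/4}$, so $q^*(\beta)\le q^*(\alpha-\rho)$. The ratio $U(x)/U(p(x))$ lies between the corresponding ratios for $U_1$ and $U_2$. Hence
$$\sqrt T[\log U]\le\sqrt T[\log U_1]+\Delta\le2\Delta+4\sqrt s.$$
It follows that
$$\sqrt T\,d(Y,f)\le\sqrt T\operatorname{osc}_F\log U+2\sqrt T[\log U]\le q^*(\beta)+\frac3m+4\Delta+8\sqrt s\le q^*(\alpha-\rho)+\rho.$$
The triangle inequality gives $d(\ell_T,f)\le W_T^*$.

(b) Under (IP), case (ii) holds with $P(H)=1$. We have
$$u=Tf(o)\big(1-T^{-1/8}+O_P(T^{-1/4})\big),\qquad \ell_T(o)-\ell_{\sqrt T}(o)=Tf(o)\big(1+O_P(T^{-1/2})\big).$$
Therefore $P\{t_2<T\}\to1$ and $t_i/T\to i/2$ in probability.

Asymptotic equicontinuity of $B_T$ now gives $\sqrt T\,d(\ell_T,Y)\to0$. It also gives tightness of $\sqrt T\log(Y_1/Y_2)$ in $C(S)$; note that this function vanishes at $o$. Since $F$ becomes dense in $S$, we obtain $\Delta\to0$ and $\rho\to0$ in probability.

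Under $P^o$, $v\mapsto\ell_{\tau(v)}$ has stationary independent increments. So the covariance of $\sqrt v(V_v-1)$ does not depend on $v$, and is that of its Gaussian limit. By (IP) and the time change $\tau$, the limit is $\sqrt{f(o)}\,(G-G(o))$. Thus the vector $\Gamma$ of Lemma 2 has the law of
$$(Tf(o)/u)^{1/2}\,(G-G(o))\quad\text{restricted to }F.$$
Its variances stay bounded, so the hypothesis of Lemma 2 holds with probability tending to one. By Lemma 2(a), the conditional law of $\operatorname{osc}_FG^*$ converges in probability to the law of $\operatorname{osc}G$.

The support of $G$ is a linear space, and it contains nonconstant functions by Lemma 1. So $\operatorname{osc}G$ has support $[0,\infty)$ and a continuous quantile function. Hence $q^*(\alpha-\rho)\to q_\alpha$. ∎

REMARK. The constants were chosen to keep the proof short, and $W_T^*$ is infinite until $T$ is extremely large. Theorem 2 determines what can be attained in the limit. Theorems 1 and 4 have no such threshold.

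THEOREM 3. *Let $(g_T,W_T)$ be any honest band. If $X\in\mathcal M$ satisfies* (IP) *and $w<q_\alpha$, then*
$$\limsup_{T\to\infty}P\{\sqrt T\,W_T\le w\}<1.$$

PROOF. Choose a finite $F\subset S_0$ with $P\{\operatorname{osc}_FG>w\}>\alpha$, and a point $o\in F$. Let $Q$ be the generator of the trace on $F$. We construct nearby members of $\mathcal M$.

Let $E_0$ be the Borel set of $y$ such that, $P^y$-almost surely, each $D^n(x)$, $x\in F$, converges locally uniformly to an unbounded limit. This set carries $f\lambda$. Started in $E_0$, the process is almost surely in $E_0$ at every finite stopping time.

For $\theta\in\mathbb R^F$, put $h=e^\theta$ on $F$. Extend $h$ to $E_0$ by $h(y)=E^yh(X_\kappa)$, where $\kappa=\inf\{t:A_t>0\}$. Define the multiplicative functional
$$M_t=\frac{h(X_t)}{h(X_0)}\exp\Big\{-\sum_{x\in F}\frac{Qh(x)}{h(x)}\,\ell_t(x)\Big\}.$$
In the time scale of the trace this is the usual exponential martingale of a finite chain.

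The stopping time $A_t$ of the trace has all exponential moments. Indeed, with $\tau_x$ the inverse of $\ell(x)$,
$$P^y\{\ell_t(x)>v\}\le e^{rt}\big(E^xe^{-r\tau_x(1)}\big)^v,$$
and the expectation tends to zero as $r\to\infty$. Optional stopping gives $E^yM_{t+\kappa\circ\Theta_t}=1$. The conditional expectation of this variable given $\mathcal F_t$ is $M_t$. Thus $M$ is a positive martingale.

Transformation by $M$ gives a right-continuous strong Markov process (Sharpe (1988), §62); we make the points outside $E_0$ absorbing. Its trace on $F$ has the rates $Q(x,y)e^{\theta_y-\theta_x}$.

Write $\tau=\tau(1)$. By (IP) the sums $\tau(n)$ obey a central limit theorem with norming $\sqrt n$, so $E^o\tau^2<\infty$. Also $M_\tau\to1$ in $L^2(P^o)$ as $\theta\to0$. For small $\theta$, the cycle formula therefore gives the invariant probability
$$\pi^\theta(B)=E^o\Big[M_\tau\int_0^\tau1_B(X_t)\,dt\Big]\Big/E^o[M_\tau\tau].$$
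It is absolutely continuous, and it tends to $f\lambda$ in total variation as $\theta\to0$. So the transformed stationary process, with law $P_\theta$, belongs to $\mathcal M$.

On $S$ its density is $f^\theta(x)=E^o[M_\tau\ell_\tau(x)]/E^o[M_\tau\tau]$. This function is continuous, since $\ell_\tau(x)$ is continuous in $x$ and bounded in $L^2$. On $F$ it is a stationary vector of the transformed trace.

Put
$$a_\theta(g)=-\sum_{x\in F}f(x)\,Q\theta(x)\,g(x),\qquad I(\eta,\theta)=\sum_{x,y\in F}f(x)Q(x,y)(\eta_y-\eta_x)(\theta_y-\theta_x).$$
The $a_\theta$ are exactly the linear functionals on $\mathbb R^F$ that vanish on constants. The martingale central limit theorem for the trace shows that $a_\eta(G)$ and $a_\theta(G)$ have covariance $I(\eta,\theta)$. Expanding $M_T$ gives, for the laws on $[0,T]$,
$$\log\frac{dP_{\theta/\sqrt T}}{dP}=a_\theta(B_T(1,\cdot))-\tfrac12I(\theta,\theta)+o_P(1).$$
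So the model, with $\theta$ taken modulo constants, is locally asymptotically normal with information $I$.

Let $\psi\theta$ be the derivative at zero, in the direction $\theta$, of $\log f^\theta$ on $F$, again modulo constants. Differentiating the stationarity equation
$$\sum_{x,y}f^\theta(x)Q(x,y)e^{\theta_y-\theta_x}(\eta_y-\eta_x)=0$$
gives $a_\eta(\psi\theta)=I(\eta,\theta)$. Thus the image of $N(0,I^{-1})$ under $\psi$ is the law of $G|_F$ modulo constants.

We use the local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5). It bounds the local maximal risk of any estimator below by the risk of this Gaussian law, for any loss with closed, convex, symmetric level sets. For the loss $1\{\operatorname{osc}_F>w\}$ it says that, for any estimators $\hat g_T$ and along any sequence $T\to\infty$,
$$\sup_{J\text{ finite}}\liminf_T\max_{\theta\in J}P_{\theta/\sqrt T}\Big\{\sqrt T\operatorname{osc}_F\log\big(\hat g_T/f^{\theta/\sqrt T}\big)>w\Big\}\ge P\{\operatorname{osc}_FG>w\}>\alpha.$$
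Take $\hat g_T(x)$ to be the essential upper limit of $g_T$ at $x$, or 1 if this is not finite and positive. By continuity of $f^\theta$, the oscillation above is at most $d(g_T,f^{\theta/\sqrt T})$.

Suppose that $P\{\sqrt TW_T\le w\}\to1$ along some sequence. By contiguity the same holds under each $P_{\theta/\sqrt T}$. The band would then fail with probability greater than $\alpha$ for some member of $\mathcal M$, a contradiction. ∎

PROPOSITION 3. *Let $(g_T,W_T)$ be honest, $X\in\mathcal M$, and $x\in S$ with $\lambda(\{x\})=0$. Then*
$$P\{W_T<\infty\}\le2\alpha+P\{x\text{ lies in the closure of }X[0,T]\}.$$

PROOF. Fix $w$ and $c>e^{2w}$. Slow the process by the factor $c$ in a small ball $B$ around $x$. This gives a member of $\mathcal M$ with density $f'$ proportional to $f\cdot(1+(c-1)1_B)$, so $d(f,f')>2w$. On $\{W_T\le w\}$ the band therefore misses $f$ or $f'$.

The total variation distance between the two laws on $[0,T]$ is at most
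$$P\{X\text{ visits }B\text{ by time }T\}+c\int_Bf\,d\lambda.$$
Apply honesty to both laws, shrink $B$, and let $w\to\infty$. ∎

Thus no honest band is informative for, say, a smooth elliptic diffusion in two or more dimensions.

**5. An exact band for diffusions.** Let $X$ be a recurrent diffusion on the line, started at $o$, with drift $b$ and diffusion coefficient $\sigma>0$. Assume only that $(1+|b|)/\sigma^2$ is locally integrable. Its invariant density satisfies
$$\sigma^2(x)f(x)\propto\exp\Big(2\int_o^x b/\sigma^2\Big).$$

Fix $u>0$, and stop when the semimartingale local time at $o$ first exceeds $u$. Let $L(x)$ be the continuous semimartingale local time at that moment. It is determined by the path and its quadratic variation. On the interval $J=\{L>0\}$, define the observable clock $\Xi(x)=\int_o^xdy/L(y)$.

THEOREM 4. *There is a two-sided standard Brownian motion $\beta$ such that*
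$$\tfrac12\log\frac{L(x)}u+|\Xi(x)|=\int_o^x\frac{b}{\sigma^2}\,dy+\beta(\Xi(x)),\qquad x\in J.\tag{5}$$
*For $z,r>0$, the left side of* (5) *is within $z(r+|\Xi(x)|/r)$ of $\int_o^xb/\sigma^2$, for all $x\in J$, with probability exactly*
$$\Big(1+2\sum_{k\ge1}(-1)^ke^{-2k^2z^2}\Big)^2.$$

PROOF. Let $s$ be the scale function with $s(o)=0$ and $s'(x)=\exp(-2\int_o^xb/\sigma^2)$. Then $s(X)$ is a time-changed Brownian motion, whose local time at $s(x)$ is $Z(s(x))=s'(x)L(x)$.

By the second Ray–Knight theorem (Revuz and Yor (1999), Chapter XI), the two halves of $Z$ are independent squared Bessel processes of dimension zero started at $u$. By Itô's formula, on each half $\frac12\log(Z/u)$ is a continuous local martingale minus its bracket, and the bracket is $|\int_0^ydy'/Z(y')|$. At $y=s(x)$ the bracket equals $|\Xi(x)|$. It tends to infinity as $Z$ reaches zero, since otherwise $\log Z$ would converge.

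The Dambis–Dubins–Schwarz theorem gives (5), and $\Xi$ maps $J$ onto $\mathbb R$. Finally, $t\mapsto(1-t)\beta(r^2t/(1-t))/r$ is a Brownian bridge. Each half of the band therefore holds with the probability given by Kolmogorov's distribution function at $z$. ∎

REMARK. Formula (5) is an exact Gaussian form of the identification problem of Banon (1978). For an asymptotic counterpart, see Dalalyan and Reiss (2006). Related uses of the Ray–Knight theorem and this clock appear in Lupu, Sabot and Tarrès (2021).

## APPENDIX

Consider an irreducible chain on a finite set $F$, with generator $Q$ and stationary weights $f$. Start it at $o$ and run it until it has spent time $u$ at $o$. Let $Y(x)$ be its occupation times and $V(x)=f(o)Y(x)/(uf(x))$.

LEMMA 1. (a) *We have $V(o)=1$ and $EV(x)=1$. Off $o$, $V$ is the sum of the points $v_e$ of a Poisson process with some intensity $\Lambda$. For $x\ne o$ there is $\nu_x>0$ such that $V(x)$ is the sum of a Poisson$(\nu_x)$ number of independent exponentials of mean $1/\nu_x$, and*
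$$\int v(x)^r\,d\Lambda=r!\,\nu_x^{1-r},\qquad r\ge1.$$

(b) *Each of the events $\{V(x)\le1\}$ and $\{V(x)\ge1\text{ or }V(x)=0\}$ has probability at least $0.3$.*

(c) *Let $x\ne y$ and $s=\operatorname{sd}(V(x)-V(y))$. Then $s>0$, and for all real $a$ and all $b>0$,*
$$P\{V(x)V(y)>0,\ |\log V(x)-\log V(y)-a|\le b\}\le4b/s.$$

PROOF. (a) The excursions from $o$ form a Poisson process. An excursion that reaches $x$ spends there a geometric sum of exponential times, which is exponential. The cycle formula gives $EV(x)=1$.

(b) Let $x\neq o$, and let $N,N'$ be independent Poisson$(\nu_x)$ variables. Represent $\nu_xV(x)$ as the $N$th arrival time of a unit Poisson process. This gives
$$P\{V(x)\le1\}=P\{N\le N'\}\ge\tfrac12,\qquad P\{V(x)>1\}=\tfrac12\big(1-P\{N=N'\}\big).$$
If $\nu_x\ge1$, every Poisson probability is at most $1/e$, so the last expression exceeds $0.3$. If $\nu_x<1$, then $P\{V(x)=0\}>1/e>0.3$.

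(c) For $x\ne y$, let $q(x,y)$ be the rate from $x$ to $y$ of the trace on $\{x,y\}$. Put $\nu(x,y)=q(x,y)EY(x)$, which is symmetric by stationarity.

Let $h$ be the probability of hitting $x$ before $y$. Then $Qh(x)=-q(x,y)$, $Qh(y)=q(y,x)$, and $Qh=0$ elsewhere. Since the chain starts and ends at $o$, the Dynkin martingale of $h$ has terminal value $\nu(x,y)(V(x)-V(y))$. Its variance is
$$-2\sum_zEY(z)\,h(z)\,Qh(z)=2\nu(x,y).$$
Hence $\operatorname{Var}(V(x)-V(y))=2/\nu(x,y)$.

Exchanging $x$ and $y$ if necessary, assume $\operatorname{sd}V(x)\ge s/2$; in particular $x\ne o$. Pass to the trace on $\{o,x,y\}$, and let $N$ be its number of visits to $x$. Its jump rate from $x$ is at most $q(x,o)+q(x,y)$, so
$$EN\le\nu(x,o)+\nu(x,y)\le10/s^2.$$
Condition on the jump chain and on the holding times away from $x$. If $N\ge1$, then $V(x)$ is a multiple of a gamma variable of shape $N$. The density of its logarithm is at most $N^Ne^{-N}/(N-1)!\le\sqrt N/2$. The probability in question is therefore at most $bE\sqrt N\le4b/s$. ∎

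LEMMA 2. *Let $m=\lceil T^{1/30}\rceil$ and $|F|\le m+1$, and suppose that $\nu_z\ge T/m^2$ for $z\ne o$. Put $Z=\sqrt T(V-1)$, and let $\Gamma$ be a centered Gaussian vector with the covariance of $Z$. Let $G^*=\sqrt T\sum_e\gamma_ev_e/V$, with $v_e(o)=0$, and define $q^*$ as in Section 4. There is an absolute constant $T_0$ such that for $T\ge T_0$:*

(a) *outside an event of probability $1/m$, the Lévy distance between the conditional law of $\operatorname{osc}G^*$ and the law of $\operatorname{osc}\Gamma$ is at most $1/m$;*

(b) *for $0<\beta<1$,*
$$P\{\min V=0\ \text{ or }\ \sqrt T\operatorname{osc}\log V>q^*(\beta)+3/m\}\le\beta+3/m.$$

PROOF. Constants $C$ are absolute. Given $w$, convolve the indicator of $\{\operatorname{osc}>w+1/(2m)\}$ with a product of smooth densities supported in $(-1/(4m),1/(4m))$. This gives a function $\varphi$ with
$$1\{\operatorname{osc}>w+1/m\}\le\varphi\le1\{\operatorname{osc}>w\},$$
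whose partial derivatives of order $r\le3$ are bounded by $Cm^r$.

Let $Z_t$ be $\sqrt T$ times the compensated Poisson sum with intensity $t\Lambda$, independent of $\Gamma$. Differentiate $E\varphi(Z_t+\sqrt{1-t}\,\Gamma)$ in $t$. The terms of order at most two cancel, and Lemma 1(a) gives
$$|E\varphi(Z)-E\varphi(\Gamma)|\le Cm^3T^{3/2}\int\Big(\sum_zv(z)\Big)^3d\Lambda\le Cm^{10}T^{-1/2}=o(1/m).\tag{6}$$

Let $\Sigma$ be the covariance matrix of $Z$; its entries are at most $2m^2$. The matrix $\tilde\Sigma=T\sum_ev_ev_e^{\mathsf T}$ has mean $\Sigma$, and its entries have variance at most $24m^6/T$. By Chebyshev's inequality, the event
$$\max|V-1|\le T^{-1/3},\qquad\max|\tilde\Sigma-\Sigma|\le T^{-1/4}\tag{7}$$
fails with probability at most $2m^3T^{-1/3}+24m^8T^{-1/2}=o(1/m)$.

On the event (7), the conditional covariance $\tilde\Sigma(z,z')/(V(z)V(z'))$ of $G^*$ is within $CT^{-1/4}$ of $\Sigma(z,z')$. Gaussian interpolation then gives
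$$|E^*\varphi(G^*)-E\varphi(\Gamma)|\le Cm^4T^{-1/4}=o(1/m),$$
uniformly in $w$. This proves (a).

For (b), assume $\beta+1/m<1$, and let $w$ be the smallest number with $P\{\operatorname{osc}\Gamma>w\}\le\beta+1/m$. On the event (7), part (a) gives $w\le q^*(\beta)+1/m$, and also
$$\sqrt T\operatorname{osc}\log V\le\operatorname{osc}Z+2T^{-1/6}\le\operatorname{osc}Z+1/m.$$
So the event in (b) implies that (7) fails or that $\operatorname{osc}Z>w+1/m$. By (6), the latter has probability at most $\beta+2/m$. ∎
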